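# Augmented Feedback Need Not Hurt: Optimal Regret for Dueling Bandits with Arbitrary Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits with augmented human feedback, one comparison also yields weighted observations of other pairs. Wang, Sun and Li bound the regret by $O(\hat K^2w^{-1}\log T)$ for bidirectional, clustered dependencies, where $\hat K$ bounds the number and size of the clusters and $w$ is the weakest weight. For disjoint clusters we replace $\hat K^2$ by $\hat K$, remove the divergence as $w\to0$, and prove a matching lower bound. We also drop the clustering and bidirectionality assumptions. For every dependency matrix, one algorithm has the optimal $\log T$ coefficient for each gap vector, up to a universal constant, with an explicit finite-time remainder. It is minimax optimal up to logarithms at large horizons, with a rate set by a covering number of the dependencies. Under independent feedback it also attains the exact asymptotic constant.

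## 1 Introduction

Interactive preference elicitation (IPE) seeks a user's favourite candidate through few questions, and dueling bandits (DB) model it with pairwise comparisons. Wang, Sun and Li (2025) let each comparison also produce *related observations* of other pairs. For $C$ clusters of sizes $K_1,\dots,K_C$, their main theorem bounds the regret of `IPEA-RUCB` by
$$O(\hat K^2w^{-1}\log T),\qquad \hat K=\max\{C,K_1,\dots,K_C\},\tag{1}$$
with the dependence on the gaps suppressed.

The number of arms is at most $\hat K^2$. Hence (1) never improves on the $O(\sum_i\log T/\Delta_i)$ regret that Saha and Gaillard (2022) obtain without related observations. This leaves three research questions (RQs).

**RQ1:** *Can related observations be used without clusters or bidirectional dependency?*

The original work lists the relaxation of bidirectionality as an open direction. One difficulty is that the most informative queries may involve the worst arms. We build a query distribution that limits how often each arm is used.

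**RQ2:** *Must weak dependencies degrade performance?*

The bound (1) diverges as $w\to0$. We show that this trade-off can be avoided.

**RQ3:** *What is the optimal regret for a given dependency structure?*

Finite-time results for scalar bandits with side observations do not answer this. The cost of a pair depends on how its arms fare against an unknown winner, so observing a pair does not measure its cost.

Our contributions are as follows.

- We give a query design for arbitrary directed, weighted dependencies (Theorem 1).
- We prove a horizon-free, high-probability bound that is linear in $\hat K$ for disjoint clusters (Theorem 2).
- We prove an expected regret bound that improves (1) and is never of larger order than that of Saha and Gaillard (Theorem 3). Lower bounds hold for every dependency matrix (Theorem 4).

## 2 Problem Formulation

The arms are $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and the horizon is $T\ge3$. Arm $i$ beats $j$ with probability $p_{ij}=1-p_{ji}$. Write $P=[p_{ij}]$ and $g_{ij}=p_{ij}-\frac12$. We assume only a Condorcet winner $*$, so that $\Delta_i=g_{*i}>0$ for $i\ne*$. Put
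$$\Delta=\min_{i\ne*}\Delta_i,\qquad H_0=\sum_{i\ne*}1/\Delta_i .$$
Playing $(i,j)$ costs $(\Delta_i+\Delta_j)/2$. The cost in round $t$ is $r_t$, and $R(T)=\sum_{t\le T}r_t$. Self-comparisons are allowed, as sublinear regret requires, and reveal nothing. A *pair* is a set of two distinct arms. Unless stated otherwise, $O(\cdot)$ hides only universal constants.

**Augmented feedback.** A known matrix $W$ assigns a weight $w_{e,f}\in[0,1]$ to any two pairs, with $w_{e,e}=1$. Querying $e$ returns one bit $X_f$ for each pair $f$, in a known orientation $(i,j)$. Given the past and the query,
$$X_f\sim\mathrm{Bernoulli}(w_{e,f}\,p_{ij}).$$
This is the observation model of Wang, Sun and Li. The bits of one round may be arbitrarily correlated. If they are conditionally independent, we speak of *independent feedback*.

Set $Z_{ij}=-Z_{ji}=X_f-w_{e,f}/2$, and $Z=0$ after a self-comparison. Direct calculation gives
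$$|Z_{ij}|\le1,\qquad \mathbb EZ_{ij}=w_{e,f}\,g_{ij},\qquad \mathbb EZ_{ij}^2\le w_{e,f}.\tag{2}$$

**Complexity measures.** For a vector $x\ge0$ indexed by pairs, the *coverage* of $\{i,j\}$ is $(Wx)_{ij}=\sum_ex_ew_{e,\{i,j\}}$. For nonempty $S\subseteq\mathcal A\setminus\{j\}$, define
$$\tau(j,S)=\min\{\|x\|_1:\ x\text{ is supported on pairs inside }S\cup\{j\},\ (Wx)_{ij}\ge1\ \ \forall i\in S\}.$$
Then $1\le\tau(j,S)\le|S|$. Let $\mu_{j,S}$ be a minimizer normalized to a probability distribution. The *covering number* of $W$ is
$$\kappa=\max_{j,S}\tau(j,S).$$
For a vector $d$ with $d_j=0$ and all other entries positive, let
$$H(j,d)=\min\Big\{\tfrac12\sum_ex_e\sum_{i\in e}d_i:\ x\ge0,\ (Wx)_{ij}\ge d_i^{-2}\ \ \forall i\ne j\Big\}.$$
Write $H=H(*,(\Delta_i)_i)$. Appendix C.3 shows that
$$1\le H\le\min\{H_0/2,\ 4\kappa/\Delta\}.\tag{3}$$

Let $\mathrm{kl}_{e,ik}(y,y')$ be the Kullback–Leibler divergence between the laws of $X_{\{i,k\}}$ under query $e$ when $p_{ik}=y$ and when $p_{ik}=y'$. Under independent feedback, the constant of Graves and Lai (1997) is
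$$H^\star(P)=\min\Big\{\tfrac12\sum_ex_e\sum_{i\in e}\Delta_i:\ x\ge0,\ \sum_ex_e\sum_{k:\,p_{ik}<1/2}\mathrm{kl}_{e,ik}(p_{ik},\tfrac12)\ge1\ \ \forall i\ne*\Big\}.$$

**The cluster model.** The proof of (1) uses $C$ possibly overlapping clusters that cover the arms. Two pairs that span the same two clusters, neither pair lying inside a cluster, inform each other with weight at least $w$. Let $D$ be the largest number of other arms with which one arm shares a cluster, and put
$$\kappa_{\rm cl}=D+\sum_{c=1}^C\min\{K_c,1/w\}.$$
For disjoint clusters, $\kappa_{\rm cl}\le\max_cK_c+C/w$.

For general $W$, set $\lambda=4\kappa\ln(47K/\kappa)$. In the cluster model, let $\lambda$ be the smaller of this number and $2\kappa_{\rm cl}$. Finally, put
$$\Gamma=\min\{\lambda/\Delta,\ H_0\}.$$

## 3 Method

The algorithm alternates between finding a candidate at moderate confidence and certifying it at confidence $1-1/T$. To *commit* to $j$ is to play $(j,j)$ in all remaining rounds.

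> **Algorithm 1: `IPEA-Cover`**
>
> **Input:** $W$ and $T$.
>
> 1. If feedback is known to be independent, run `Shortcut`. If it accepts an arm, commit to that arm.
> 2. For stages $s=4,5,\dots$, set $\eta=2^{-s}$ and $L_s=\ln K+4s$, and run `Race`$(\eta,L_s)$. If it returns an arm $j$ and `Certify`$(j,\eta,L_s)$ accepts, commit to $j$.

Each round solves at most $K^2$ linear programs of polynomial size. The algorithm never computes $\kappa$ or $\lambda$.

### 3.1 `CoverDesign`: Allocating Queries under Arbitrary Dependencies

Take a distribution $\pi$ with support $A$, where $|A|\ge2$, and a *pivot* $j\in A$. We want to observe every pair $\{i,j\}$ while playing each $i\ne j$ only with probability $\pi_i$.

Start with $S=A\setminus\{j\}$ and $q^j=0$, and give each $i\in S$ a budget $\pi_i/2$. Increase $q^j$ continuously with velocity $\mu_{j,S}$, charging arm $i$ at rate $\sum_{e\ni i}\mu_{j,S}(e)$. Remove an arm from $S$ when its budget runs out. Once $S$ is empty, add $\pi_i/2$ to $q^j_{\{i,j\}}$ for every $i\ne j$. Write $Q_{ij}=(Wq^j)_{ij}$.

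**Theorem 1.** *We have $\kappa\le\lambda\le16K$ and $\|q^j\|_1\le1$. Every $i\in A\setminus\{j\}$ satisfies $\sum_{e\ni i}q^j_e=\pi_i$ and $\pi_i/2\le Q_{ij}\le1$. Moreover,*
$$\sum_{i\ne j:\ \pi_i\ge1/(34K)}\frac{\pi_i}{Q_{ij}}\le\lambda .$$

Appendix C.1 contains the proof.

> **Insights on RQ1:** *The covering number controls the estimation variance of all but the lightest arms, with no symmetry or cluster assumption.*

### 3.2 `Race`: Finding the Winner with Augmented Feedback

`Race`$(\eta,L)$ starts with active set $A=\mathcal A$, weights $u_i=1$, and counters $B_i=0$ and $\Sigma=0$. Each round has four steps.

1. Let $\pi\propto u$ on $A$ and run `CoverDesign` for each pivot. With indices in $A$, set
$$v_{ij}=\frac1{Q_{ij}+\eta},\quad v_i=\sum_{j\ne i}\pi_jv_{ij},\quad V_j=\sum_{i\ne j}\pi_iv_{ij},\quad V=\sum_j\pi_jV_j,$$
$$b_i=\eta^2\Big(v_i+\sum_{j\ne i}\frac{\pi_jV_j}{1-\pi_j}\Big).$$
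2. Draw $J\sim\pi$. Query $e$ with probability $q^J_e$, and play $(J,J)$ with the remaining probability.
3. Put $\hat g_J=0$ and $\hat g_i=v_{iJ}Z_{iJ}$ for $i\ne J$. For $i\in A$, multiply $u_i$ by $(1+3b_i)\exp(\eta\hat g_i)$ and add $b_i$ to $B_i$. Add $\eta^2V$ to $\Sigma$.
4. Remove all arms with $B_i>16L$. If $|A|\le1$, return the remaining arm, or any arm if none remains. Otherwise, abort if $\Sigma\ge L$.

Arms are thus removed according to their accumulated bonus. The winner never loses in expectation, so a large bonus would push its weight above the total weight. The second term of $b_i$ shares the variance among all challengers, which makes the next bound linear in $\lambda$.

**Sample efficiency.** Races alone already improve (1).

**Theorem 2.** *Fix $\delta\in(0,1)$. Run `Race`$(2^{-s},\ln(Ks^2/\delta))$ for $s=4,5,\dots$ and commit to the first arm returned. With probability at least $1-\delta$, this arm is $*$ and*
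$$\sup_TR(T)=O\Big(\Gamma\ln\frac{K\ln(2\Gamma)}\delta\Big).$$
*The number of comparisons between distinct arms is at most $2/\Delta$ times this bound.*

Appendix C.2 contains the proof.

> **Insights on RQ2:** *Adding dependencies or raising weights can only lower $\kappa$, and $\Gamma\le H_0$ always holds. Correctly specified weak observations therefore never worsen the guarantee.*

### 3.3 `Certify`: Verifying the Candidate at Optimal Cost

`Certify` estimates the candidate's gaps within a factor of four and then samples according to the program $H(j,d)$. `Shortcut` is a plug-in likelihood-ratio test used only to obtain the exact asymptotic constant. Appendix B specifies both.

**Regret analysis.** Our main result is the following.

**Theorem 3.** *For every $W$, $P$ and $T$, `IPEA-Cover` satisfies*
$$\mathbb ER(T)=O\Big(\min\Big\{H\ln T+\Gamma\ln\frac K\Delta,\ \ \sqrt{\lambda T\ln(KT)}\Big\}\Big).$$
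*Under independent feedback, with Step 1 enabled, it also satisfies $\limsup_{T\to\infty}\mathbb ER(T)/\ln T\le H^\star(P)$.*

Appendices C.3 and C.4 contain the proof. By (3), the first bound is $O(\Gamma\ln(KT))$ when $T\ge1/\Delta$. For smaller $T$ we have $R(T)\le T\le\Gamma$. Similarly, $R(T)\le H_0$ when $T\le K$. The regret is therefore always $O(H_0\ln T)$, and in the cluster model
$$\mathbb ER(T)=O\Big(\Big(D+\sum_c\min\{K_c,1/w\}\Big)\frac{\ln(KT)}\Delta\Big).\tag{4}$$

**Theorem 4.** *Fix any $W$ and any algorithm, and assume independent feedback. Let $M>0$ bound the algorithm's expected regret at horizon $T$ on all instances.*

*(a) For every winner and gap vector, the instance in which all other pairs tie has*
$$\mathbb ER(T)\ge\frac H{12}\ln\frac{T\Delta}{16M}.$$

*(b) For every $\Delta\le1/(2\kappa)$, some winner and gap vector with minimum gap $\Delta$ have $H\ge\kappa/(2\Delta)$. If $T\ge\kappa^3$, then $M\ge\sqrt{\kappa T}/96$.*

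*(c) If the expected regret is at most $T^{o(1)}$ on every instance, then $\liminf_{T\to\infty}\mathbb ER(T)/\ln T\ge H^\star(P)$.*

Appendix C.5 contains the proof. Part (a) is $\Omega(H\ln T)$ whenever $M\le T^{3/4}$ and $T\ge(16/\Delta)^8$.

> **Insights on RQ3:** *For every $W$ and small $\Delta$, the worst-case coefficient of $\ln T$ is $\Theta(\kappa/\Delta)$. For $T\ge\kappa^3$, the minimax regret is $\sqrt{\kappa T}$ up to logarithms.*

## 4 Case Study

**Disjoint clusters.** Suppose the weights prescribed by the cluster model equal $w$ and all other off-diagonal weights vanish. Take $j$ in a largest cluster $c_0$ and $S=\mathcal A\setminus\{j\}$. Each of the $D$ other arms of $c_0$ needs a direct query. A cluster $c\ne c_0$ needs total coverage $K_c$. Only queries between $c_0$ and $c$ supply it, each at most $1+(K_c-1)w$. Hence
$$\kappa\ge D+\tfrac12\sum_{c\ne c_0}\min\{K_c,1/w\},$$
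which gives $\kappa_{\rm cl}\le2\kappa+1\le3\kappa$. By Theorem 4, the dependence of (4) on the cluster sizes, $w$ and $\Delta$ is optimal. For $\sqrt K$ equal clusters and constant $w$, it scales as $\sqrt K$, whereas both earlier bounds scale as $K$.

**One-way dependencies.** Let each query $\{j,k\}$ inform $\{j,i\}$ with weight one whenever $i>k$, for both ways of naming its arms. No dependency is reciprocated. Yet $\kappa=1$, because the query $\{j,\min S\}$ covers $S$.

**Large independence number.** Let each query inform, with weight one, exactly the pairs disjoint from it and itself. The $K-1$ pairs containing a given arm do not inform one another. However, a uniform pair inside $S$ covers each $\{i,j\}$ with probability $1-2/|S|$. Together with $\tau(j,S)\le|S|$, this gives $\kappa\le3$. So the independence number of the dependency graph can overstate the difficulty by a factor of order $K$.

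## 5 Conclusions

The value of augmented feedback is determined by covering programs over pairs. One algorithm attains the resulting rates for arbitrary dependencies. For disjoint clusters, its regret is linear in $\hat K$ and does not diverge as the weights vanish.

## Appendix A. Related Work

### A.1 Dueling Bandits

Without augmentation, $H^\star$ is the optimal constant of Komiyama et al. (2015), and Saha and Gaillard (2022) attain $O(H_0\ln T)$ in finite time. The latter suggest graph feedback as a further use of their reduction. Saad, Thuot and Verzelen (2026) and Wang and Ding (2026) study winner identification from direct comparisons.

`Race` borrows self-play with exponential weights (Dudík et al. 2015), an optimistic bonus (Auer et al. 2002) and implicit exploration (Kocák et al. 2014). Its analysis uses self-bounding (Zimmert and Seldin 2021; Saha and Gaillard 2022). Separating search from verification follows Karnin (2016). To our knowledge, the budgeted design and elimination by a shared, accumulated bonus are new.

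### A.2 Side Observations

Feedback graphs for scalar rewards originate with Mannor and Shamir (2011). Kocák, Neu and Valko (2016) handle weighted graphs through an effective independence number.

The program $H$ is the dueling analogue of the programs of Buccapatnam et al. (2014) and Wu et al. (2015). Fractional domination (Chen et al. 2021) and domination within subsets (Wen et al. 2024) are scalar precursors of $\kappa$. Marinov et al. (2022) prove scalar bounds of the same form as our gap-dependent bound, and show that an additive term is unavoidable there. `Certify` adapts this line of work.

Exact asymptotic optimality by itself is known for broad classes of structured problems (Graves and Lai 1997; Dong and Ma 2023), and `Shortcut` follows Dong and Ma's test. The new content of Theorem 3 is its finite-time bounds and the fact that they hold together with the exact constant.

## Appendix B. Details of Proposed Algorithms

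To *sample $n$ times from $\mu$* is to make $n$ fresh i.i.d. queries from $\mu$ and compute $\bar g_{ji}=\sum_tZ_{t,ji}/(n(W\mu)_{ij})$.

**`Certify`$(j,\eta,L)$.**

1. Play $(j,j)$ for $\lceil L/\eta^2\rceil$ rounds.
2. Let $S_1=\mathcal A\setminus\{j\}$. For $\ell=1,2,\dots$, while $S_\ell\ne\emptyset$:
   - Put $\tau_\ell=\tau(j,S_\ell)$, and reject if $\sum_{k\le\ell}2^k\tau_k>1/\eta$.
   - Sample $\lceil256\cdot4^\ell\tau_\ell L\rceil$ times from $\mu_{j,S_\ell}$.
   - Set $d_i=2^{-\ell}$ for each $i\in S_\ell$ with $\bar g_{ji}\ge\frac38 2^{-\ell}$. The other arms of $S_\ell$ form $S_{\ell+1}$.
3. Set $d_j=0$ and let $x$ attain $H(j,d)$. Sample $\lceil256\|x\|_1(L+\ln T)\rceil$ times from $x/\|x\|_1$. Accept if $\bar g_{ji}\ge d_i/8$ for all $i\ne j$, and reject otherwise.

**`Shortcut`.**

1. Let $n=\lfloor\sqrt{\ln T}/K^2\rfloor$. Reject if $n<K^4$, and otherwise put $\xi=n^{-1/4}$.
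2. Compare every pair $n$ times. Let $\hat P$ be the matrix of direct winning frequencies, clipped to $[\xi,1-\xi]$. Reject unless some $j$ has $\hat\Delta_i:=\hat p_{ji}-\frac12\ge2\xi$ for all $i\ne j$.
3. Let $x$ attain $H^\star(\hat P)$, and query each pair $e$ exactly $\lceil(1+\sqrt\xi)x_e\ln T\rceil$ times.
4. For $i\ne j$, consider the bits from Step 3 on pairs $\{i,k\}$ with $\hat p_{ik}<\frac12$. Let $\Lambda_i$ be the sum of their log-likelihood ratios for $p_{ik}=\hat p_{ik}$ against $p_{ik}=\frac12$. Accept $j$ if every $\Lambda_i\ge\ln T$, and reject otherwise.

## Appendix C. Theoretical Analysis

We use $\exp(y)\le1+y+y^2$ for $|y|\le1$. We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $\exp(L)$ with probability at most $\exp(-L)$.

**Lemma 5.** *Sample $n$ times from $\mu$, and suppose $N=n(W\mu)_{ij}>0$. For $0\le y\le2$, each of the events $\pm(\bar g_{ji}-g_{ji})\ge y$ has probability at most $\exp(-Ny^2/4)$.*

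*Proof.* By (2), $\mathbb E\exp(\theta\sum_tZ_{t,ji})\le\exp(N\theta g_{ji}+N\theta^2)$ for $|\theta|\le1$. Apply Markov's inequality with $\theta=\pm y/2$. ∎

### C.1 Design Property: Proof of Theorem 1

Every pair inside $S\cup\{j\}$ contains one or two arms of $S$. Budgets are therefore spent at a total rate between $1$ and $2$, and the construction ends after at most $K-1$ removals.

Each $i\ne j$ spends exactly $\pi_i/2$, and the last step adds another $\pi_i/2$. This gives $\sum_{e\ni i}q^j_e=\pi_i$ and $Q_{ij}\ge\pi_i/2$. Every pair contains an arm other than $j$, so $Q_{ij}\le\|q^j\|_1\le1$.

While $i\in S$, the coverage of $\{i,j\}$ grows at rate at least $1/\kappa$. An arm with $Q_{ij}\le y$ has therefore exhausted its budget by time $\kappa y$. At most $2\kappa y$ has been spent by then, so
$$\pi\{i\ne j:Q_{ij}\le y\}\le4\kappa y.$$
If $\pi_i\ge1/(34K)$, then $1/Q_{ij}\le68K$. The sum in the theorem is thus at most
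$$\int_0^{68K}\min\{1,4\kappa/z\}\,dz=4\kappa\big(1+\ln(17K/\kappa)\big)\le4\kappa\ln(47K/\kappa).$$
The last expression increases in $\kappa\le K$ and lies in $[\kappa,16K]$.

In the cluster model, at most $D$ arms share a cluster with $j$, and each contributes at most $2$. Assign every other arm to one cluster containing it, obtaining disjoint groups $G_c$. For $i,k\in G_c$, the pairs $\{i,j\}$ and $\{k,j\}$ inform each other with weight at least $w$. Hence $Q_{ij}\ge w\pi(G_c)/2$, and $G_c$ contributes at most $2\min\{K_c,1/w\}$. The sum is at most $2\kappa_{\rm cl}$.

It remains to check that $\kappa\le\kappa_{\rm cl}$. Given $(j,S)$, query directly the arms of $S$ that share a cluster with $j$. Cover each nonempty $G_c\cap S$ either directly, or by putting mass $1/w$ on one pair $\{k,j\}$ with $k\in G_c\cap S$. ∎

### C.2 Sample Complexity: Proof of Theorem 2

**Lemma 6.** *Let $\eta\le1/16$ and $L\ge\max\{1,\ln K\}$.*

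*(a) `Race` lasts at most $34L/\eta^2$ rounds. If it aborts, it has lasted at least $L/(2\lambda\eta^2)$ rounds.*

*(b) With probability at least $1-3\exp(-L)$, it never removes $*$, its regret is at most $33L/\eta$, and it aborts only if $\eta\Gamma>2^{-11}$.*

*Proof.* **Deterministic bounds.** Each $v_{ij}$ lies in $[\frac12,\frac1\eta]$, and $V_j/(1-\pi_j)$ is an average of such numbers. Therefore
$$\eta^2\max\{v_i,1-\pi_i\}\le b_i\le2\eta\le\tfrac18,\qquad\sum_i\pi_ib_i=2\eta^2V.\tag{5}$$
It follows that $B_i\le17L$ and $\Sigma\le L+\frac1{16}$ throughout. Two arms that are active in the last round together receive a bonus of at least $\eta^2$ in every round. This bounds the length by $34L/\eta^2$.

Let $V'_j$ be the part of $V_j$ that comes from arms with $\pi_i\ge1/(34K)$, and let $V'=\sum_j\pi_jV_j'$. Theorem 1 gives $V_j'\le\lambda$. By (5), $\eta^2(V-V')\le\sum_ib_i/(34K)$, which sums over all rounds to at most $L/2$. An abort therefore implies
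$$\sum_t\eta^2V'\ge L/2.\tag{6}$$
Here and below, round indices inside $\sum_t$ are suppressed. Since $V'\le\lambda$, this proves (a).

**The winner survives.** Let $\gamma_i=\sum_j\pi_jg_{ij}$ and $\rho=\gamma_*=\sum_j\pi_j\Delta_j\ge0$. Write $\mathbb E_t$ for expectation given the past, before the pivot is drawn. By (2),
$$\mathbb E_t\hat g_i=\gamma_i-\eta\sum_{j\ne i}\pi_jv_{ij}g_{ij},\qquad\mathbb E_t\hat g_i^2\le v_i,\qquad|\eta\hat g_i|\le1.$$
Since $|g_{ij}|\le\frac12$, it follows that
$$\mathbb E_t\exp(\pm\eta\hat g_i)\le1\pm\eta\gamma_i+\tfrac32b_i.\tag{7}$$

By (5), $(1+3b_i)(1+\eta\gamma_i+\frac32b_i)\le1+\eta\gamma_i+6b_i$. Skew-symmetry gives $\sum_i\pi_i\gamma_i=0$. An update therefore multiplies the total active weight $U$ by at most $1+12\eta^2V$ in expectation. Removals only decrease $U$.

Theorem 1 gives $\mathbb E_tr_t\le\frac32\rho$. As $\exp(y)\le1+\frac43y$ on $[0,\frac12]$, we get $\mathbb E_t\exp(r_t)\le\exp(2\rho)$.

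Evaluate $U$ after each update and before that round's removals. Stop when the race ends or $*$ is removed. The following are then nonnegative supermartingales starting at $1$:
$$\exp\sum_t\big(\eta\rho-\eta\hat g_*-\tfrac32b_*\big),\qquad\frac UK\exp(-12\Sigma),\qquad\exp\sum_t(r_t-2\rho).$$
With probability at least $1-3\exp(-L)$, none ever exceeds $\exp(L)$. Assume this from now on.

We have $\ln(1+3b)\ge\frac52b$ on $[0,\frac18]$. After every update, therefore,
$$\eta\sum_t\rho+B_*-L\le\ln u_*\le\ln U\le\ln K+L+12\Sigma .$$
Consequently,
$$\eta\sum_t\rho+B_*\le16L.\tag{8}$$
So $*$ is never removed, and the regret is at most $2\sum_t\rho+L\le33L/\eta$.

**An abort forces $\eta\lambda/\Delta>2^{-11}$.** Let $m=1-\pi_*$. By (8), $\sum_tm\le16L/(\eta\Delta)$. Fix an arm $k\ne*$ that is active in every round. The definition of the bonus gives $\eta^2\pi_*V_*\le mb_k$. Separating the pivot $*$ from the other pivots,
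$$\eta^2V'\le\eta^2\lambda m+\min\{\eta^2\lambda,\,mb_k\}\le\eta^2\lambda m+\eta\sqrt{\lambda mb_k}.$$
Sum over rounds, and apply Cauchy–Schwarz, $B_k\le17L$ and (6). With $z=\eta\lambda/\Delta$ we get $\frac12\le16z+17\sqrt z$, so $z>2^{-11}$.

**An abort forces $\eta H_0>2^{-11}$.** Since $Q_{ij}\ge\pi_i/2$, we have $\pi_iv_i\le2(1-\pi_i)$. Using $V=\sum_i\pi_iv_i$ and (5),
$$\eta^2V\le2\eta^2m+\sum_{i\ne*}\min\{2\eta^2,\pi_ib_i\}\le2\eta^2m+\eta\sum_{i\ne*}\sqrt{2\pi_i\Delta_i}\,\sqrt{b_i/\Delta_i}.$$
Sum over rounds and apply Cauchy–Schwarz. With $z=\eta H_0\ge\eta/\Delta$,
$$L\le\Sigma\le32zL+\eta\sqrt{(32L/\eta)(17LH_0)}\le(32z+24\sqrt z)L.$$
Again $z>2^{-11}$, which completes (b). ∎

We now prove Theorem 2. The failure probabilities sum to at most $\sum_{s\ge4}3\delta/(Ks^2)\le\delta$. Outside these failures, the first arm returned is $*$, and it is returned no later than stage
$$s_0=11+\lceil\log_2\Gamma\rceil.$$
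The total regret is at most $\sum_{s=4}^{s_0}33\cdot2^s\ln(Ks^2/\delta)$, which has the stated order. Each comparison of distinct arms costs at least $\Delta/2$, which gives the last claim. ∎

### C.3 Regret Analysis: Proof of Theorem 3 without `Shortcut`

**Proof of (3).** Every feasible $x$ has mass at least $\Delta^{-2}$, and every pair costs at least $\Delta/2$. So $H\ge1/(2\Delta)\ge1$. Direct queries against $*$ give $H\le H_0/2$. With $A_\ell=\{i\ne*:\Delta_i\le2^{\ell+1}\Delta\}$, the vector $\sum_{\ell\ge0}\kappa(2^\ell\Delta)^{-2}\mu_{*,A_\ell}$ is feasible and costs at most $4\kappa/\Delta$.

**Stage lengths.** Let any stage that starts by round $T$ run to completion, which can only increase the regret. Step 2 of `Certify` samples only at levels with $2^\ell\le1/\eta=2^s$. It therefore uses at most $257\cdot4^sL_s$ rounds.

If Step 3 is reached, the vector $\sum_\ell4^\ell\tau_\ell\mu_{j,S_\ell}$ is feasible for $H(j,d)$. Every arm in $S_\ell$ has $d_i\le2^{-\ell}$, so
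$$H(j,d)\le\sum_\ell2^\ell\tau_\ell\le2^s.\tag{9}$$
All $i\ne j$ have $d_i\ge2^{-s}$, and hence $\|x\|_1\le2\cdot4^s$. Combining this with Lemma 6(a) and Step 1 of `Certify`, every stage satisfies
$$\frac{4^sL_s}{2\lambda}\le\text{length of stage }s\le O\big(4^s(L_s+\ln T)\big).\tag{10}$$

**Wrong commitments.** If $j\ne*$, then $g_{j*}<0$. By Lemma 5, Step 3 accepts with probability at most $\exp(-L_s)/T$. Wrong commitments thus add at most $1$ to the expected regret.

**Accurate stages.** Call a stage *accurate* if the event of Lemma 6(b) holds and every level-$\ell$ estimate used in Step 2 has error at most $2^{-\ell}/8$. In such a stage, any returned candidate is $*$.

By induction, all $i\in S_\ell$ have $\Delta_i\le2^{-\ell}$. Indeed, this holds for $\ell=1$, and an arm passed to $S_{\ell+1}$ has $\Delta_i\le(\frac38+\frac18)2^{-\ell}$. An arm that is not passed on satisfies
$$d_i/4\le\Delta_i\le d_i.\tag{11}$$
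Step 1 is free and Step 2 costs at most $257\cdot2^sL_s$. Since $\tau_k\le\min\{\kappa,|S_k|\}$ and $2^k\le1/\Delta_i$ for $i\in S_k$,
$$\sum_k2^k\tau_k\le\min\{2\kappa/\Delta,\,2H_0\}\le2\Gamma.$$
An accurate stage with $s\ge s_0$ therefore reaches Step 3.

By (11), a minimizer of $H$ is feasible for $H(*,d)$, and $H(*,d)\le4H$. By (9) and (11), the conditional expected cost of Step 3 is at most
$$257(L_s+\ln T)\min\{4H,2^s\}.$$
By Lemma 5 and (11), Step 3 rejects with probability at most $K\exp(-L_s)$. Given that stage $s$ starts, the probability that it is inaccurate or rejects in Step 3 is thus at most
$$(3+2Ks+K)\exp(-L_s)\le3s\exp(-4s)\le16^{-s}.\tag{12}$$

**Summation.** Let $I_s$ be the event that stage $s$ starts by round $T$. Let $F_s\subseteq I_s$ be the event that it is accurate and reaches Step 3. Given $F_s$, the algorithm commits with probability at least $\frac12$. It commits only once, so $\sum_s\Pr(F_s)\le2$.

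By (10) and (12), inaccurate stages contribute $O(\ln(KT))$ in total. Therefore
$$\mathbb ER(T)=O\Big(\sum_s\Pr(I_s)2^sL_s+\ln T\sum_s\Pr(F_s)\min\{H,2^s\}+\ln(KT)\Big).\tag{13}$$

For $s>s_0$, (12) gives $\Pr(I_s)\le16^{1-s}$. Since $2\le\Gamma\le K/\Delta$, the first sum is $O(2^{s_0}L_{s_0})=O(\Gamma\ln(K/\Delta))$. The second term is $O(H\ln T)$. These two bounds absorb $\ln(KT)$, which proves the gap-dependent bound.

For the gap-free bound, suppose that a stage $s>4$ starts by round $T$. By (10), $y=K4^{s-1}$ satisfies $y\ln y\le2\lambda KT$. For $a>1$, the inequality $y\ln y\le a$ implies $y\le2a/\ln a$. Hence
$$2^s\le4\sqrt{\lambda T/\ln(KT)},$$
and $L_s=O(\ln(KT))$ because $\lambda\le16K$. Summing the geometric series in (13) gives $O(\sqrt{\lambda T\ln(KT)}+\ln(KT))$. The last term dominates only if $\ln(KT)>T$, and then $R(T)\le T$ suffices. ∎

### C.4 Exact Constant: Proof of Theorem 3 with `Shortcut`

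The divergence from $\mathrm{Bernoulli}(a)$ to $\mathrm{Bernoulli}(b)$ lies between $(a-b)^2/(2\max\{a,b\})$ and $(a-b)^2/(b(1-b))$. In either orientation, this gives
$$\tfrac12w_{e,\{i,k\}}(y-y')^2\le\mathrm{kl}_{e,ik}(y,y')\le\frac{w_{e,\{i,k\}}(y-y')^2}{y'(1-y')}.\tag{14}$$

Assume $n\ge K^4$, since otherwise `Shortcut` uses no rounds. By (14) and (3),
$$H^\star(\hat P)\le2H(j,\hat\Delta)\le K/\xi.$$
Every pair has estimated cost at least $\xi$, so $\|x\|_1\le K\sqrt n\le(\ln T)^{1/4}$. Step 2 and the rounding in Step 3 use $O(\sqrt{\ln T})$ rounds. The whole procedure uses $O((\ln T)^{5/4})=O(\sqrt T)$ rounds.

**Wrong acceptance.** Suppose $j\ne*$, and consider one likelihood ratio in $\Lambda_*$. Its mean is affine in the true value of $p_{*k}$. It equals $1$ at $\frac12$, and it is at least $1$ at $\hat p_{*k}<\frac12$ by Cauchy–Schwarz. So it is at most $1$ at $p_{*k}>\frac12$. Independence gives $\mathbb E[\exp(\Lambda_*)\mid\hat P]\le1$, and $j$ is accepted with probability at most $1/T$.

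**Finite-time cost.** Let $F$ be the event that every entry of $\hat P$ is within $\xi$ of $P$. Clipping preserves this property, so Hoeffding's inequality gives $\Pr(F^c)\le K^2\exp(-2\sqrt n)$. Since $K\le n^{1/4}$, Step 3 contributes $O(n^{5/4}\exp(-2\sqrt n)\ln T)$ on $F^c$. This is $O(\ln T)$ uniformly, and $o(\ln T)$ as $T\to\infty$.

On $F$, Step 3 can be reached only with $j=*$ and $\hat\Delta_i/2\le\Delta_i\le2\hat\Delta_i$. Then $H(*,\hat\Delta)\le8H$, so the step costs $O(H\ln T)$. The main loop uses fresh samples, and both finite-time bounds are preserved.

**Asymptotic cost.** Fix $P$ and $W$, let $T\to\infty$, and let constants depend on the instance. Then $\xi$ has order $(\ln T)^{-1/8}$. On $F$, Step 3 is reached once $3\xi\le\Delta$.

The coefficients of the program $H^\star$ are continuous in $P$. So for each $\varepsilon>0$, a minimizer for $P$ multiplied by $1+\varepsilon$ is eventually feasible for every $\hat P$ allowed by $F$. Uniformly on $F$, Step 3 therefore costs at most $(H^\star(P)+o(1))\ln T$ and lasts $O(\ln T)$ rounds.

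Each log-likelihood ratio is $O(\ln(1/\xi))$ in absolute value. Under $\hat P$, the mean of $\Lambda_i$ would be at least $(1+\sqrt\xi)\ln T$. Under $P$, the mean differs by $O(\xi\ln(1/\xi)\ln T)$, and the variance is $O(\ln^2(1/\xi)\ln T)$. By Chebyshev's inequality, rejection has probability
$$O\Big(\frac{\ln^2(1/\xi)}{\xi\ln T}\Big)=o(1).$$
The main loop is thus entered with probability $o(1)$, and its expected cost is then $O(\ln T)$. This proves the asymptotic claim. ∎

### C.5 Lower Bounds: Proof of Theorem 4

Let $N_e$ be the expected number of queries of $e$ under $P$. Let $P'$ differ from $P$ only on pairs containing some $i\ne*$. Suppose $P'$ has winner $i$ and $p'_{i*}=\frac12+\zeta$, with $0<\zeta\le\Delta/2$. Write $R$ and $R'$ for the two expected regrets.

Let $E$ be the event that $(*,*)$ is played at least $T/2$ times. Then
$$R+R'\ge\tfrac{T\zeta}2\big(\Pr\nolimits_P(E^c)+\Pr\nolimits_{P'}(E)\big).$$
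The Bretagnolle–Huber inequality bounds the sum of probabilities below by $\frac12\exp(-\mathrm{KL})$, where $\mathrm{KL}$ is the divergence between the two laws of the history. The chain rule writes $\mathrm{KL}$ as a sum of one-round divergences weighted by $N_e$ (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1). Hence
$$\sum_eN_e\sum_{k\ne i}\mathrm{kl}_{e,ik}(p_{ik},p'_{ik})\ge\ln\frac{T\zeta}{4(R+R')}.\tag{15}$$

**(a)** Take $\zeta=\Delta/2$, and let $p'_{ik}\downarrow\frac12$ for $k\notin\{i,*\}$. Only the term $k=*$ remains. There $|p_{i*}-p'_{i*}|\le\frac32\Delta_i$ and $p'_{i*}(1-p'_{i*})\ge\frac3{16}$. By (14) and (15),
$$12\Delta_i^2(WN)_{i*}\ge\ell:=\ln\frac{T\Delta}{16M}\qquad\text{for all }i\ne*.$$
If $\ell>0$, then $12N/\ell$ is feasible for $H$, so $R\ge H\ell/12$. If $\ell\le0$, the claim is trivial.

**(b)** Let $(j,S)$ attain $\kappa$. Make $j$ the winner, with gap $\Delta$ on $S$ and gap $\frac12$ on all other arms. Take any $x$ feasible for $H$, and let $z$ be its mass on pairs not inside $S\cup\{j\}$. Its remaining mass is at least $\kappa(\Delta^{-2}-z)$. Since $\kappa\Delta\le\frac12$, its cost is at least
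$$\frac{\kappa\Delta}2(\Delta^{-2}-z)+\frac z4\ge\frac\kappa{2\Delta}.$$

Now put $\Delta=48M/T$. If $\Delta\le1/(2\kappa)$, part (a) gives $M\ge\kappa/(24\Delta)$, so $M\ge\sqrt{\kappa T}/34$. Otherwise $M>T/(96\kappa)$, which is at least $\sqrt{\kappa T}/96$ when $T\ge\kappa^3$.

**(c)** Suppose the limit inferior is finite. Every pair has positive cost, so $N/\ln T$ converges to some $x$ along a subsequence that attains it. Apply (15) with $p'_{ik}=\max\{p_{ik},\frac12+\zeta\}$ and divide by $\ln T$. Let $T\to\infty$ along the subsequence, and then let $\zeta\downarrow0$. This shows that $x$ is feasible for $H^\star(P)$. Its cost is at most the limit inferior. ∎

## Appendix D. Limitations

The weights must be known in advance and correctly specified, and Theorem 3 uses the horizon. The lower bounds and the exact constant assume independent feedback, while the finite-time upper bounds do not.

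For general $W$, the minimax upper and lower bounds differ by a factor of order $\sqrt{\ln(47K/\kappa)\ln(KT)}$. We do not know how much of this factor is necessary, and we do not claim that the remainder $\Gamma\ln(K/\Delta)$ is optimal. The numerical constants are large, `Shortcut` is active only at extremely long horizons, and we report no experiments.
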